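# Approximating Bounded Continuous Monotonic Functions of One Variable: A Short Proof

Claude

*Autonomous unpublished manuscript*

*A short proof is given of the approximation theorem of Kay and Ungar: if $\sigma$ is a bounded sigmoid, then every bounded, continuous, nondecreasing function on an interval is a uniform limit of finite sums $\sum_j a_j\sigma(b_jx+c_j)$ with all $a_jb_j\ge 0$. The network is written down explicitly, its error is a single integral, and one use of the bounded convergence theorem finishes the argument. There is no induction, no partition fitted to the function, no tuning of slopes, and no division of the error into parts. The sigmoid need not be continuous or monotonic.*

## Introduction

A sum of sigmoids can increase even though some of its terms decrease. When fitting data, however, it is much easier to require every term to increase. The MSQUID estimator of Kay and Ungar (2000) does this by imposing $a_jb_j\ge0$ on each term $a_j\sigma(b_jx+c_j)$. Their Theorem 1 says that, for a single input, this stronger constraint costs no approximating power.

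The usual proofs begin with a staircase. One chooses steps that follow the target $f$, replaces them by sigmoids steep enough for that choice, and then accounts separately for the errors of the staircase, the nearby sigmoids, and the distant ones.

This article gives a proof without that accounting. We assume that $\sigma$ is bounded, with limit 0 at $-\infty$ and limit 1 at $+\infty$, and that $f$ is bounded, continuous, and nondecreasing on an interval, which may be infinite. (The printed statement of Kay and Ungar leaves boundedness, continuity, and the direction of monotonicity implicit. We show that it is false if any of these is dropped.) The idea is that a constrained network can be written as an integral against the positive measure $df$. Wherever its worst errors accumulate, the integrand of the error tends to zero at every other point, and a single point carries no mass.

First, we define the network. Second, we give an optional error bound for it. Third, we apply the bound to the logistic sigmoid and to the MSQUID architecture. Next, we examine the hypotheses. Finally, we compare the argument with earlier ones. The theorem and its complete proof are in the Appendix, which can be read by itself.

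## Computing the Estimate

Since $f$ is bounded and monotonic, it has finite limits at the ends of its interval $I$. We continue it by these constants, so that it is bounded, continuous, and nondecreasing on the whole line. Let $m=\inf f$.

For a positive integer $n$, round $t$ up to a multiple of $1/n$ and clip the result to $[-n,n]$:

$$r_n(t)=\max\{-n,\ \min\{n,\ \lceil nt\rceil/n\}\}.$$

The points that are sent to $j/n$ form an interval, which we call cell $j$. Let $d_j\ge0$ be the rise of $f$ across this cell. The estimate is

$$y_n(x)=m+\sum_{|j|\le n^2}d_j\,\sigma(nx-j). \tag{1}$$

When $I=[0,1]$, this is just

$$y_n(x)=f(0)+\sum_{j=1}^{n}\left[f\!\left(\frac jn\right)-f\!\left(\frac{j-1}n\right)\right]\sigma(nx-j).$$

Each term meets the constraint because $d_jn\ge0$. So does the constant, which is a multiple of $\sigma(0\cdot x+c)$ for any $c$ with $\sigma(c)\ne0$. Note that the slopes and centers in Eq. 1 depend on neither $f$ nor $\sigma$.

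## Computing the Envelope

The Appendix proves that $y_n\to f$ uniformly without bounding the error. In this section we derive a bound, which also gives an independent proof that uses no measure theory.

Let $H(u)$ be 1 for $u>0$ and 0 otherwise, and put

$$V=\sup f-m,\qquad D_n=\max_j d_j,\qquad \tau(R)=\sup_{|u|\ge R}|\sigma(u)-H(u)|.$$

If $x$ is in cell $k$, then both $f(x)$ and $m+\sum_jd_jH(nx-j)$ lie between $m+\sum_{j<k}d_j$ and $m+\sum_{j\le k}d_j$. Hence

$$|y_n(x)-f(x)|\le D_n+\sum_jd_j\,|\sigma(nx-j)-H(nx-j)|. \tag{2}$$

The $d_j$ sum to $V$, and for a positive integer $R$ at most $2R$ indices satisfy $|nx-j|<R$. Therefore, for all $x$,

$$|y_n(x)-f(x)|\le[1+2R\,\tau(0)]\,D_n+V\tau(R). \tag{3}$$

Because $f$ is continuous and has finite limits at $\pm\infty$, it is uniformly continuous, and its rise across the two unbounded cells tends to zero. Thus $D_n\to0$. Also, $\tau(0)$ is finite and $\tau(R)\to0$. Letting $n\to\infty$ and then $R\to\infty$ in Eq. 3 gives uniform convergence.

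## Examples

### The Logistic Sigmoid

For $\sigma(u)=1/(1+e^{-u})$ we have $|\sigma(u)-H(u)|=1/(1+e^{|u|})$. The numbers $nx-j$ are spaced one unit apart, so Eq. 2 gives

$$|y_n(x)-f(x)|\le D_n\left(1+2\sum_{k=0}^\infty\frac1{1+e^k}\right)\le3D_n.$$

If $f$ is nondecreasing on $[0,1]$ with Lipschitz constant $L$, then $n$ hidden units and a bias give an error of at most $3L/n$.

### Application: The MSQUID Network

MSQUID uses $s=2\sigma-1$, with $\sigma$ logistic, at both its hidden nodes and its output node. Let the scaled target $g:[0,1]\to[0,0.8]$ be continuous and nondecreasing, and apply Eq. 1 to $f=s^{-1}\circ g$. Then

$$s(y_n(x))=s\left(\frac{f(0)+f(1)}2+\sum_{j=1}^n\frac{d_j}2\,s(nx-j)\right)$$

is an MSQUID network whose weights satisfy the constraint. Since $0<s'\le1/2$, it differs from $g$ by at most $3D_n/2$.

## Analysis

We now check that the hypotheses made explicit here take nothing away from the original theorem. For the first three, it is enough to consider the logistic sigmoid.

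*Continuity of $f$.* Every network is continuous, so every uniform limit is too. Kay and Ungar assume continuity in the text surrounding their theorem.

*Boundedness of $f$.* Every network is bounded, so every uniform limit is too. The condition is automatic for continuous $f$ on a compact interval, and the finite partition in the original proof requires it.

*Direction.* Every network with all $a_jb_j\ge0$ is nondecreasing. For decreasing targets, Kay and Ungar reverse the constraint. That case follows by applying the theorem to $-f$.

*Boundedness of $\sigma$.* This is automatic if $\sigma$ is continuous or monotonic, but the two limits alone do not suffice. Take $\sigma(u)=0$ for $u\le0$ and $\sigma(u)=1+1/u$ for $u>0$. A term with $ab=0$ is constant. A term with $ab>0$ is nonincreasing on each side of its center $-c/b$. It vanishes on one side, and it tends either to $+\infty$ from the right or to $-\infty$ from the left. Such singularities cannot cancel. A constrained sum that is bounded on $(0,1)$ therefore has no center there and is nonincreasing there, so it cannot stay within $1/4$ of $f(x)=x$.

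## Discussion

### Related work

The shortest earlier direct proof known to us predates MSQUID. Hornik et al. (1989, Lemma A.2) approximate a continuous distribution function by equally weighted copies of a monotonic sigmoid. Their argument has five stages:

1. Choose a number of levels from the tolerance.
2. Locate the points where $f$ reaches these levels.
3. Choose a cutoff for the tails of $\sigma$ from the tolerance and the number of levels.
4. Scale each sigmoid to the gap between consecutive points.
5. Check the accumulated error on each gap.

Huang et al. (2018) use a similar plan for the logistic sigmoid, with one lemma for the staircase and another for its smoothing. Kay and Ungar (2000) carry out the last stage by induction.

In the Appendix, a fixed grid replaces the first four stages, and a pointwise limit replaces the fifth. This is the sense in which the proof is simpler. Its cost is the use of two textbook facts about integration. Neither concerns sigmoids or uniform approximation, and Eq. 3 shows that both can be avoided. A fitted partition does retain an advantage in network size: Gao and Xu (1993) obtain error $O(1/N)$ with $N$ units for continuous functions of bounded variation on a compact interval. We do not claim that rate for Eq. 1 in general.

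The individual ingredients are known. Cybenko (1989) applies bounded convergence to steepening sigmoids, inside a duality argument that does not control signs. Lenze (1992) builds networks by discretizing Lebesgue–Stieltjes convolutions with a sigmoid, and Daniels and Velikova (2010) write a monotonic function as an integral of unit steps. These two works are closest to our starting point. Costarelli and Spigler (2013a) use increments on a uniform grid as weights, with the slope chosen after the grid. The arguments $nx-j$ occur in neural network operators, under further shape and decay conditions on $\sigma$ (Costarelli and Spigler, 2013b).

Testing uniform convergence along convergent sequences is also classical. It is one route to the theorem of Pólya (1920) that pointwise convergence of distribution functions to a continuous distribution function is uniform. For monotonic $\sigma$, that theorem could be quoted to supply the uniformity, but we do not use it. Our contribution is to combine these ideas so that discretization, steepening, and uniformity are all settled by the same limit.

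## Conclusions

For a bounded sigmoid and a bounded, continuous, nondecreasing target on an interval, the theorem of Kay and Ungar follows from one passage to the limit under an integral. Each hypothesis has a visible role:

- Monotonicity of $f$ makes $df$ positive, which gives the sign constraint.
- Continuity of $f$ makes the one exceptional point negligible.
- Boundedness of $f$ and $\sigma$ justifies the passage to the limit.

Like the original theorem, the result concerns a single input.

## Notation

$d_j$ = rise of $f$ across cell $j$
$D_n$ = largest of the $d_j$
$H$ = unit step, equal to 1 for $u>0$ and 0 otherwise
$m$ = infimum of $f$
$r_n$ = rounding to the grid $\{j/n:|j|\le n^2\}$
$V$ = total rise of $f$
$y_n$ = estimate of $f$
$\tau(R)$ = supremum of $|\sigma(u)-H(u)|$ over $|u|\ge R$

## Literature Cited

Billingsley, P., *Probability and Measure*, 3rd ed., Wiley, New York (1995).

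Costarelli, D., and R. Spigler, "Constructive Approximation by Superposition of Sigmoidal Functions," *Anal. Theory Appl.*, **29**, 169 (2013a).

Costarelli, D., and R. Spigler, "Approximation Results for Neural Network Operators Activated by Sigmoidal Functions," *Neural Networks*, **44**, 101 (2013b).

Cybenko, G., "Approximation by Superpositions of a Sigmoidal Function," *Math. Control Signals Systems*, **2**, 303 (1989).

Daniels, H., and M. Velikova, "Monotone and Partially Monotone Neural Networks," *IEEE Trans. Neural Networks*, **21**, 906 (2010).

Gao, B., and Y. Xu, "Univariant Approximation by Superpositions of a Sigmoidal Function," *J. Math. Anal. Appl.*, **178**, 221 (1993).

Hornik, K., M. Stinchcombe, and H. White, "Multilayer Feedforward Networks Are Universal Approximators," *Neural Networks*, **2**, 359 (1989).

Huang, C.-W., D. Krueger, A. Lacoste, and A. Courville, "Neural Autoregressive Flows," *Proc. Int. Conf. on Machine Learning*, arXiv:1804.00779 (2018).

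Kay, H., and L. H. Ungar, "Estimating Monotonic Functions and Their Bounds," *AIChE J.*, **46**, 2426 (2000).

Lenze, B., "Constructive Multivariate Approximation with Sigmoidal Functions and Applications to Neural Networks," *Numerical Methods in Approximation Theory*, Vol. 9, Birkhäuser, Basel, 155 (1992).

Pólya, G., "Über den zentralen Grenzwertsatz der Wahrscheinlichkeitsrechnung und das Momentenproblem," *Math. Z.*, **8**, 171 (1920).

## Appendix: The Estimate Converges Uniformly

We use two standard facts (Billingsley, 1995, Sections 12 and 16). As before, $H(u)$ is 1 for $u>0$ and 0 otherwise.

*Stieltjes measure.* A bounded, continuous, nondecreasing function $f$ on the line, with infimum $m$, can be written as $f(x)=m+\int H(x-t)\,df(t)$. Here $df$ is a finite positive Borel measure that gives each point mass zero.

*Bounded convergence.* If uniformly bounded measurable functions tend to zero almost everywhere for a finite measure, then their integrals tend to zero.

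**Theorem 1.** *Let $\sigma:\mathbb R\to\mathbb R$ be bounded, with limit 0 at $-\infty$ and limit 1 at $+\infty$. Let $f$ be bounded, continuous, and nondecreasing on an interval $I$, and let $\epsilon>0$. Then some finite sum $y(x)=\sum_j a_j\sigma(b_jx+c_j)$, with every $a_jb_j\ge0$, satisfies $|y(x)-f(x)|<\epsilon$ throughout $I$.*

**Proof.** Continuing $f$ by constants, we may take $I=\mathbb R$. Let $r_n(t)$ be $\lceil nt\rceil/n$ clipped to $[-n,n]$, so that $r_n(t)\to t$, and define

$$y_n(x)=m+\int\sigma\big(n[x-r_n(t)]\big)\,df(t).$$

Since $r_n$ is a step function with finitely many values, the integral is a finite sum of sigmoids with slope $n$ and nonnegative coefficients. The constant $m$ is a multiple of $\sigma(0\cdot x+c)$ for any $c$ with $\sigma(c)\neq0$. Thus $y_n$ has the required form.

Suppose that for every $n$ there is a point $x_n$ with $|y_n(x_n)-f(x_n)|\ge\epsilon$. Pass to a subsequence along which $x_n\to z\in[-\infty,\infty]$. In

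$$y_n(x_n)-f(x_n)=\int\Big[\sigma\big(n[x_n-r_n(t)]\big)-H(x_n-t)\Big]\,df(t),$$

both $x_n-r_n(t)$ and $x_n-t$ tend to $z-t$. Hence both terms of the integrand tend to 1 if $t<z$, and both tend to 0 if $t>z$. The integrand is uniformly bounded and $z$ carries no mass, so the integral tends to zero. This contradicts the choice of $x_n$. ∎
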